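\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\hQ}{\widehat Q}
\newcommand{\Mart}{\mathrm{Mart}(\Omega)}
\newcommand{\law}{\mathrm{law}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P_*}

\begin{document}

\title{Subadditivity of Entropy for Martingale Measures and\\ the Comparison of Nonlinear Subhedging\\ with Indifference Pricing}
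\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Entropy Martingale Optimal Transport (EMOT) values a claim through a problem $(A)$ that penalizes each marginal of a martingale measure separately. Exponential indifference pricing leads to a problem $(B)$ that penalizes the law of the whole path. We find the exact constant relating the two penalties in the Bachelier model with $T$ equally spaced dates and any number of assets. For every martingale measure, the sum of the $T$ marginal relative entropies is at most $\ell_T=1+\frac12+\dots+\frac1T$ times the relative entropy of the path, and $\ell_T$ is optimal. Without the martingale constraint the best constant is of order $T$. It follows that, in this model, the nonlinear subhedging value with exponential risk aversion $a$ lies below the indifference price with risk aversion $b$, for all claims of linear growth, if and only if $a\ge \ell_T b$. A bound of the same logarithmic order holds for independent increments that are sums of a standard Gaussian vector and a centered vector satisfying Talagrand's inequality with a fixed constant. It fails in the Black--Scholes model. We also obtain an entropy power inequality for square integrable martingales of finite entropy.
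\end{abstract}

\section{Introduction}

The subject of this paper is the inequality
\begin{equation}\label{AB}
A:=\inf_{Q\in\Mart}\Big(E_Q[c]+\frac1a\sum_{t=1}^T H(Q_t|\hQ_t)\Big)\le
\inf_{Q\in\Mart}\Big(E_Q[c]+\frac1b H(Q|\hQ)\Big)=:B .
\end{equation}
Here $c$ is a path dependent claim, $\hQ$ is a reference martingale measure, $Q_t$ is the marginal of $Q$ at date $t$, $H$ is the relative entropy, and $a,b>0$ are risk aversions. Problem $(A)$ is the EMOT problem of Doldi and Frittelli \cite{DF} for exponential utility. Problem $(B)$ is the dual form of the classical indifference price. We show that in the Bachelier model \eqref{AB} holds for all claims precisely when $a/b$ is at least the harmonic number
\[
\ell_T:=1+\frac12+\dots+\frac1T .
\]

\subsection{Two convex pricing rules}

\paragraph{The indifference price}
An agent who trusts the model $\hQ$, trades dynamically and has exponential utility with risk aversion $b$ will pay for $c$ at most
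\begin{equation}\label{pb}
p_b(c):=\sup_{\Delta}\Big(-\frac1b\log E_{\hQ}\big[e^{-b(c+I^\Delta)}\big]\Big),
\end{equation}
where $I^\Delta$ is the gain of the strategy $\Delta$. The notion goes back to Hodges and Neuberger \cite{HN}. For the identity $p_b(c)=B$ see Rouge and El Karoui \cite{RE} and Delbaen et al.\ \cite{Six}.

\paragraph{The nonlinear subhedging value}
In Martingale Optimal Transport (Beiglb\"ock et al.\ \cite{BHP}) only the marginals $\hQ_t$ are retained, and hedging inequalities must hold along every path. Doldi and Frittelli \cite{DF}, building on Liero et al.\ \cite{LMS}, let the options in the hedge be valued by concave functionals. For exponential utility these are the certainty equivalents $S^a_t(\varphi):=-\frac1a\log\int e^{-a\varphi}\,d\hQ_t$, and the nonlinear subhedging value is
\begin{equation}\label{Pa}
\mathfrak P_a(c):=\sup\Big\{\sum_{t=1}^TS_t^a(\varphi_t)\;\Big|\;\exists\Delta:\ \sum_{t=1}^T\varphi_t(x_t)+I^\Delta(x)\le c(x)\ \ \forall x\Big\}.
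\end{equation}
Their duality identifies this value with $A$ for lower semicontinuous claims, under growth assumptions.

\paragraph{The question}
In \cite{DF} the value $\mathfrak P_a$ is proposed as the robust counterpart of the indifference price, and additivity of the valuation across maturities is imposed as an axiom. An expected utility maximizer does not value options in this way, because options with different maturities depend on the same path. It is therefore not clear that an agent can safely pay $\mathfrak P_a(c)$ for the claim. How conservative must each of the $T$ separate valuations be for this to be true?

H\"older's inequality shows that $a=Tb$ is enough, and without dynamic trading this order cannot be improved. We prove that dynamic trading reduces the factor from $T$ to exactly $\ell_T$. For $250$ daily maturities this is about $6.1$, whatever the number of assets.

\paragraph{Earlier work}
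Bounds for a sum of marginal entropies by a joint entropy are dual to Brascamp--Lieb inequalities, see Carlen and Cordero-Erausquin \cite{CC}. The closest analogue of our result is the theorem of Carlen et al.\ \cite{CLL} on the sphere, where the optimal constant is $2$. For two Gaussian marginals the bound is Nelson's hypercontractivity \cite{Nelson}. These inequalities concern all probability measures, whereas our gain comes entirely from the martingale constraint.

In continuous time, Krylov's estimates \cite{Krylov} express the related principle that a nondegenerate martingale has marginals that are spread out on average over time. F\"ollmer \cite{Follmer} bounds transport costs between martingale laws by the specific relative entropy. Cohen and Dolinsky \cite{CD} compute the limit of $p_b$ for vanilla options in the Bachelier model when $b$ grows in proportion to the number of dates. We know of no earlier comparison of $(A)$ and $(B)$ with a constant of smaller order than $T$.

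\subsection{Subadditivity for martingale measures}

The results are the following.
\begin{enumerate}
\item In the Bachelier model, $\sum_t H(Q_t|\hQ_t)\le \ell_T H(Q|\hQ)$ for all martingale measures $Q$. The constant is optimal for every $T$ and in every dimension (Theorem \ref{main}).
\item In the same model, $\mathfrak P_a\le p_b$ on claims of linear growth if and only if $a\ge\ell_Tb$ (Theorem \ref{pricing}). This gives a H\"older inequality for hedged option portfolios with optimal exponent $\ell_T$ (Corollary \ref{holder}).
\item A version with arbitrary weights holds for independent increments that have a Gaussian component and satisfy a transport inequality (Theorem \ref{general}).
\item Square integrable martingales of finite entropy satisfy an entropy power inequality that involves no reference model (Theorem \ref{epi}).
\end{enumerate}

The proof of Theorem \ref{main} follows the Wasserstein distance from the rescaled marginals to a fixed comparison measure. The martingale property limits how much one step can increase this distance, while the entropy of the next marginal makes it decrease. We then restart the argument at every date, with a comparison measure chosen on a Wasserstein geodesic, and average the resulting estimates. One auxiliary inequality for two marginals is needed. It is stated in Proposition \ref{tool} and proved in the Appendix. Table \ref{tab} shows the scope of the results.

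\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Reference $\hQ$ & Measures $Q$ & Best constant\\
\midrule
Bachelier & all & between $(T+1)/2$ and $T$\\
Bachelier & martingale & exactly $\ell_T$\\
Assumption \ref{ass} & martingale & at most $(1+\Lambda)(2+\ell_T)$\\
Black--Scholes & martingale & between $(T+1)/2$ and $T$\\
\bottomrule
\end{tabular}
\caption{The smallest $C$ such that $\sum_tH(Q_t|\hQ_t)\le C\,H(Q|\hQ)$.}\label{tab}
\end{table}

\section{The subadditivity theorem}

\subsection{Setting}

Fix $d,T\ge1$. Let $X_1,\dots,X_T$ be the canonical process on $\Omega=(\R^d)^T$ and let $(\cF_t)$ be its filtration. Put $X_0=0$ and $\xi_t=X_t-X_{t-1}$. We write $\Mart$ for the probabilities under which $(X_t)_{t=0}^T$ is a martingale. Strategies $\Delta$ consist of bounded continuous functions $\Delta_t(x_0,\dots,x_t)\in\R^d$, and $I^\Delta=\sum_{t=1}^T\Delta_{t-1}\cdot\xi_t$. A probability with finite first moments belongs to $\Mart$ if and only if it gives zero mean to every $I^\Delta$.

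A \emph{claim} is a Borel function on $\Omega$ of at most linear growth. In \eqref{Pa} the option $\varphi_t$ ranges over a vector space $\mathcal E_t$ of Borel functions of at most linear growth. We only require that $\mathcal E_t$ contain the constants and the calls on the first asset. The value $A$ in \eqref{AB} is denoted by $\mathfrak D_a(c)$.

Let $\gamma=\cN(0,\Id)$. The \emph{Bachelier model} is the measure $\hQ$ under which the $\xi_t$ are independent with law $\gamma$. An affine change of variables reduces any initial price and any constant nondegenerate covariance to this case.

We write $h(\mu)=-\int\mu\log\mu$ for the differential entropy and identify measures with their densities. The class $\cP(\R^n)$ consists of the laws with finite second moment and finite $h$. These are the laws of finite relative entropy with respect to a nondegenerate Gaussian. The quadratic Wasserstein distance $W_2$ and the maximal covariance $\cT(\mu,\nu):=\max\{E[X\cdot Y]: X\sim\mu,\ Y\sim\nu\}$ are related by
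\[
W_2^2(\mu,\nu)=\int|x|^2d\mu+\int|y|^2d\nu-2\cT(\mu,\nu).
\]

We use freely the chain rule for $H$, its lower semicontinuity and its Donsker--Varadhan representation, the joint convexity of $H$ and of $W_2^2$, and measurable selection of optimal couplings. We also use three known results about $\mu,\nu\in\cP(\R^d)$.

\begin{itemize}
\item[(F1)] \emph{Brenier's theorem} \cite{Villani}. There is a lower semicontinuous convex function $\psi\in L^1(\mu)$, with conjugate $\psi^*\in L^1(\nu)$, such that $\nabla\psi$ maps $\mu$ to $\nu$ and $\nabla\psi^*$ maps $\nu$ to $\mu$. Both maps are optimal, and $\cT(\mu,\nu)=\int\psi\,d\mu+\int\psi^*d\nu$.
\item[(F2)] \emph{Displacement convexity} \cite{McCann,EKS}. Let $(X,Y)$ be an optimal coupling of $\mu$ and $\nu$, and let $\nu_s$ be the law of $(1-s)X+sY$. Then $s\mapsto e^{h(\nu_s)/d}$ is concave on $[0,1]$, and
\[
H(\nu_s|\gamma)\le(1-s)H(\mu|\gamma)+sH(\nu|\gamma)-\tfrac12s(1-s)W_2^2(\mu,\nu).
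\]
\item[(F3)] \emph{The symmetrized Talagrand inequality} (Fathi \cite[Theorem 1.1]{Fathi}). If $\mu$ is centered, then $W_2^2(\mu,\nu)\le2H(\mu|\gamma)+2H(\nu|\gamma)$. This is the dual form of the functional Blaschke--Santal\'o inequality, and $\mu=\gamma$ gives Talagrand's inequality \cite{Talagrand}. Expanding both sides and optimizing over dilations of $\mu$ yields
\begin{equation}\label{santalo}
h(\mu)+h(\nu)\le d\log\big(2\pi e\,\cT(\mu,\nu)/d\big).
\end{equation}
\end{itemize}

\subsection{Examples}

Since $H(Q_t|\hQ_t)\le H(Q|\hQ)$, the constant in Table \ref{tab} never exceeds $T$. The lower bounds come from three examples.

\begin{example}[Drift]\label{exdrift}
Let $\hQ$ be the Bachelier model, and let the $\xi_t$ be independent with law $\cN(m,\Id)$ under $Q$, where $m\ne0$. Then $H(Q|\hQ)=T|m|^2/2$ and $H(Q_t|\hQ_t)=t|m|^2/2$. Without the martingale constraint the constant is thus at least $(T+1)/2$.
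\end{example}

\begin{example}[An early volatility shock]\label{exshock}
Obtain $Q\in\Mart$ from the Bachelier model by changing the variance of the first coordinate of $\xi_1$ to $1+v$. Then
\[
2H(Q|\hQ)=v-\log(1+v),\qquad 2H(Q_t|\hQ_t)=\frac vt-\log\Big(1+\frac vt\Big).
\]
Hence $H(Q_t|\hQ_t)/H(Q|\hQ)\to1/t$ as $v\to\infty$.
\end{example}

\begin{example}[Black--Scholes]\label{exBS}
Let $d=1$, $\sigma>0$ and $1+X_t=\exp\sum_{s\le t}(\sigma G_s-\sigma^2/2)$, where the $G_s$ are independent standard normal variables under $\hQ$. For $L>0$, let them be independent under $Q$ with law
\[
(1-\varepsilon)\cN(-1,1)+\varepsilon\cN(L,1),\qquad\text{where }(1-\varepsilon)e^{-\sigma}+\varepsilon e^{\sigma L}=1 .
\]
Then $Q$ is a martingale measure, and $\varepsilon L^2\to0$ as $L\to\infty$. Convexity gives $H(Q|\hQ)\le T(1+\varepsilon L^2)/2$, and lower semicontinuity gives $\liminf_L H(Q_t|\hQ_t)\ge t/2$. The constant is again at least $(T+1)/2$. The reason is that a heavy tail can offset a drift at almost no cost in entropy.
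\end{example}

\subsection{The main results}

\begin{theorem}\label{main}
Let $\hQ$ be the Bachelier model. For all $d,T\ge1$ and all $Q\in\Mart$,
\begin{equation}\label{mainineq}
\sum_{t=1}^TH(Q_t|\hQ_t)\le\ell_T\,H(Q|\hQ).
\end{equation}
For each $d$ and $T$ the constant $\ell_T$ is the smallest possible.
\end{theorem}

\begin{theorem}\label{pricing}
Let $\hQ$ be the Bachelier model and let $a,b>0$. The following are equivalent.
\begin{itemize}
\item[(i)] $a\ge\ell_Tb$.
\item[(ii)] $\mathfrak P_a(c)\le\mathfrak D_a(c)\le p_b(c)$ for every claim $c$.
\item[(iii)] $\mathfrak P_a(c)\le p_b(c)$ for every bounded claim $c$ that consists of cash and finitely many calls on the first asset.
\end{itemize}
\end{theorem}

Theorem \ref{pricing} is derived from Theorem \ref{main} in Section \ref{secpricing}.

\subsection{Proof of Theorem \ref{main}}

Optimality follows from Example \ref{exshock}, and the case $T=1$ is trivial. We prove \eqref{mainineq} for $T\ge2$ through Lemmas \ref{onestep}, \ref{restart} and \ref{average}.

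For $r\in(0,1)$ let $\gamma^{(r)}$ be the law of $(G,rG+\sqrt{1-r^2}\,G')$, where $G$ and $G'$ are independent with law $\gamma$. The auxiliary inequality is the following.

\begin{proposition}\label{tool}
If $r\in(0,1)$ and $P\in\cP(\R^{2d})$ has marginals $\mu$ and $\nu$, then
\begin{equation}\label{toolineq}
H(P|\gamma^{(r)})\ge\frac{H(\mu|\gamma)+H(\nu|\gamma)}{1+r}+\frac{r}{2(1-r^2)}W_2^2(\mu,\nu).
\end{equation}
\end{proposition}

\begin{proof}See Appendix \ref{app}.\end{proof}

\begin{remark}
Without its last term, \eqref{toolineq} is the entropic form of Nelson's theorem. After rescaling, its limit as $r\uparrow1$ follows from the dynamic formulation of the Schr\"odinger problem \cite{CGP,GLR}. Upper bounds for the entropic transport cost to a Gaussian are due to Conforti \cite{Conforti} and Bai et al.\ \cite{BWO}. Nakamura and Tsuji \cite{NT} relate the Blaschke--Santal\'o inequality to reverse hypercontractivity.
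\end{remark}

Fix $Q\in\Mart$ with $H(Q|\hQ)<\infty$, and put
\[
H_t:=H(Q_t|\hQ_t),\qquad L_t:=tH_t,\qquad e_t:=E_Q\big[H\big(\law(\xi_t|\cF_{t-1})\,\big|\,\gamma\big)\big].
\]
The chain rule gives $\sum_te_t=H(Q|\hQ)$, and $L_1=e_1$. Let $\mu_t$ be the law of $Y_t:=X_t/\sqrt t$ under $Q$, so that $H_t=H(\mu_t|\gamma)$. For $t\ge2$ set
\[
r_t:=\sqrt{\frac{t-1}t},\qquad p_t:=\frac1{\sqrt{t-1}}-\frac1{\sqrt t},\qquad w_t:=\frac1{tp_t}=(1+r_t)\sqrt{t-1}.
\]

\begin{lemma}\label{onestep}
Let $\nu\in\cP(\R^d)$ and $V_t:=\sqrt t\,\big(\frac12W_2^2(\mu_t,\nu)-H(\nu|\gamma)\big)$. For $2\le t\le T$,
\begin{align}
p_tL_t&\le\frac{e_t}{\sqrt{t-1}}+V_{t-1}-V_t,\label{stepA}\\
(1+r_t)p_tL_t&\le\frac{e_t}{\sqrt{t-1}}+V_{t-1}+\frac t{\sqrt{t-1}}H(\nu|\gamma).\label{stepB}
\end{align}
\end{lemma}

\begin{proof}
Write $r=r_t$. Enlarge the space by a variable $Z\sim\nu$ that is optimally coupled with $Y_{t-1}$ and conditionally independent of the path given $Y_{t-1}$. Let $P$ be the law of $(Z,Y_t)$. We have $Y_t=rY_{t-1}+\xi_t/\sqrt t$ and $1-r^2=1/t$. Use the chain rule, and then condition on $\cF_{t-1}$ as well as on $Z$, which can only increase the relative entropy. This gives
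\[
H(P|\gamma^{(r)})\le H(\nu|\gamma)+E\big[H\big(\law(\xi_t|\cF_{t-1})\,\big|\,\cN(m,\Id)\big)\big],
\qquad m:=\sqrt{t-1}\,(Z-Y_{t-1}).
\]
For a centered law $\rho$ one has $H(\rho|\cN(m,\Id))=H(\rho|\gamma)+|m|^2/2$. The martingale property enters here, and we obtain
\begin{equation}\label{upper}
H(P|\gamma^{(r)})\le H(\nu|\gamma)+e_t+\frac{t-1}2W_2^2(\mu_{t-1},\nu).
\end{equation}
In particular $P\in\cP(\R^{2d})$. By Proposition \ref{tool}, the left side of \eqref{upper} is at least
\[
\frac{H_t+H(\nu|\gamma)}{1+r}+\frac{\sqrt{t(t-1)}}2W_2^2(\mu_t,\nu).
\]
Divide by $\sqrt{t-1}$ and use $r/w_t=\sqrt t-\sqrt{t-1}$ to get \eqref{stepA}. The left side of \eqref{upper} is also at least $H_t$, and the same division gives \eqref{stepB}.
\end{proof}

The choice $\nu=\gamma$ would give the order $\log T$. For the exact constant we let $\nu$ depend on $Q$.

\begin{lemma}\label{restart}
For $1\le j<T$,
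\begin{equation}\label{pairA}
\sum_{t=j+1}^Tp_t(L_t-L_j)\le\sum_{t=j+1}^T\frac{e_t}{\sqrt{t-1}} .
\end{equation}
Moreover,
\begin{equation}\label{pairB}
\sum_{t=2}^Tp_t(L_t-L_1)+r_Tp_T(L_T-L_1)\le\sum_{t=2}^T\frac{e_t}{\sqrt{t-1}} .
\end{equation}
\end{lemma}

\begin{proof}
Let $z>\sqrt j$ and $s=\sqrt j/z$. Take for $\nu$ the point at time $s$ on the geodesic from $\gamma$ to $\mu_j$, and put $W=W_2(\gamma,\mu_j)$. Then $W_2(\mu_j,\nu)=(1-s)W$, and (F2) gives $H(\nu|\gamma)\le sH_j-\frac12s(1-s)W^2$. The terms in $W^2$ cancel in
\begin{equation}\label{cancel}
V_j+zH(\nu|\gamma)=z\Big(\frac s2(1-s)^2W^2+(1-s)H(\nu|\gamma)\Big)\le zs(1-s)H_j=\Big(\frac1{\sqrt j}-\frac1z\Big)L_j .
\end{equation}

For \eqref{pairA} take $z=\sqrt T$ and sum \eqref{stepA} over $j<t\le T$. Since $-V_T\le zH(\nu|\gamma)$ and $\sum_{t>j}p_t=1/\sqrt j-1/z$, the claim follows from \eqref{cancel}.

For \eqref{pairB} take $j=1$ and $z=T/\sqrt{T-1}$. Add \eqref{stepA} for $2\le t<T$ to \eqref{stepB} for $t=T$. Now $\sum_{t\ge2}p_t+r_Tp_T=1-1/z$, and \eqref{cancel} applies again.
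\end{proof}

\begin{lemma}\label{average}
If $0\le u_2\le\dots\le u_T$, then
\[
\sum_{t=2}^Tu_tp_t(L_t-L_1)\le\sum_{j=1}^{T-1}\frac{\sum_{t>j}u_tp_t}{1-\sqrt{j/T}}\;e_{j+1}.
\]
\end{lemma}

\begin{proof}
Put $q_j=\sum_{t>j}p_t=j^{-1/2}-T^{-1/2}$. Let $M_0=0$ and $M_j=q_j^{-1}\sum_{t>j}u_tp_t$ for $1\le j<T$. The $M_j$ are weighted tail averages of a nondecreasing nonnegative sequence, so $M_j\ge M_{j-1}$. Multiply \eqref{pairA} by $M_j-M_{j-1}$ and sum over $j$. For $2\le t<T$ the coefficient of $L_t$ is
\[
M_{t-1}p_t-(M_t-M_{t-1})q_t=M_{t-1}q_{t-1}-M_tq_t=u_tp_t .
\]
The coefficient of $L_T$ is $M_{T-1}p_T=u_Tp_T$, and that of $L_1$ is $-M_1q_1=-\sum_tu_tp_t$. On the right side the coefficient of $e_{j+1}$ is $M_j/\sqrt j$, as claimed.
\end{proof}

\begin{proof}[Conclusion of the proof of Theorem \ref{main}]
The sequence $\ell_j/\sqrt j$ is nonincreasing for $j\ge2$. Indeed $(j+1)\ell_j\ge2j+\frac12$, by inspection for $j=2,3$ and because $\ell_j\ge2$ afterwards. Therefore
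\[
\frac{\ell_{j+1}}{\ell_j}-1=\frac1{(j+1)\ell_j}\le\frac1{j+\sqrt{j(j+1)}}=\sqrt{\frac{j+1}j}-1 .
\]

Define
\[
\tau:=\frac1{p_T}\Big(\frac{\ell_T}{\sqrt T}-1\Big)^+,\qquad\alpha:=\frac\tau{r_T}.
\]
Since $\ell_7<\sqrt7$, we have $\tau=\alpha=0$ for $T\ge7$. The remaining values satisfy
\[
\begin{array}{l|ccccc}
T&2&3&4&5&6\\\hline
\tau<&0.21&0.46&0.54&0.41&0.01\\
w_T-w_{T-1}>& &0.86&0.66&0.55&0.48
\end{array}
\]
and $r_T>0.7$. In all cases, then, $\alpha<1$, and the sequence
\[
u_t:=w_t-\alpha\quad(2\le t<T),\qquad u_T:=w_T-\alpha-\tau=(1+r_T)(\sqrt{T-1}-\alpha)
\]
is nonnegative and nondecreasing.

Apply Lemma \ref{average} to this sequence and add $\alpha$ times \eqref{pairB}. Since $w_tp_t=1/t$, we obtain
\[
\sum_{t=2}^T\frac{L_t-L_1}t\le\sum_{j=1}^{T-1}\frac{\ell_T-\ell_j-\tau p_T}{1-\sqrt{j/T}}\;e_{j+1}.
\]
The coefficient of $e_{j+1}$ is at most $\ell_T$ if and only if $\ell_T\sqrt{j/T}\le\ell_j+\tau p_T$. This holds for $j=1$ by the definition of $\tau$, and for $j\ge2$ by the monotonicity shown above. The left side equals $\sum_{t=1}^TH_t-\ell_Te_1$. Hence $\sum_tH_t\le\ell_T\sum_te_t$, which is \eqref{mainineq}.
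\end{proof}

\section{Independent increments and general weights}

The logarithmic order does not require a Gaussian reference.

\begin{assumption}\label{ass}
Under $\hQ$ the increments $\xi_t$ are independent with laws $\rho_t*\gamma$. Each $\rho_t$ is centered with finite second moment. There is $\Lambda\ge0$ such that $W_2^2(\rho,\rho_t)\le2\Lambda H(\rho|\rho_t)$ for all $t$ and all $\rho$ with $H(\rho|\rho_t)<\infty$.
\end{assumption}

The Bachelier model is the case $\rho_t=\delta_0$, $\Lambda=0$. The assumption covers Gaussian increments with arbitrary covariances between $\Id$ and $(1+\Lambda)\Id$. By Otto and Villani \cite{OV}, it also covers centered densities $\rho_t$ that satisfy a logarithmic Sobolev inequality with a common constant. It implies Gaussian tails \cite{Villani}, so every $Q$ with $H(Q|\hQ)<\infty$ has finite second moments.

\begin{theorem}\label{general}
Under Assumption \ref{ass}, for all $\lambda_1,\dots,\lambda_T\ge0$ and all $Q\in\Mart$ with $H(Q|\hQ)<\infty$,
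\begin{equation}\label{genineq}
\sum_{t=1}^T\lambda_tH(Q_t|\hQ_t)\le(1+\Lambda)\Big(2\max_t\lambda_t+\sum_{t=1}^T\frac{\lambda_t}t\Big)H(Q|\hQ).
\end{equation}
\end{theorem}

\begin{proof}
Define $H_t$ and $e_t$ as before, with $\rho_t*\gamma$ in place of $\gamma$ in $e_t$. Put $D_0=0$ and
\[
D_t:=\tfrac12W_2^2(Q_t,\hQ_t),\qquad J_t:=(1+\Lambda)e_t+D_{t-1}-D_t .
\]
We shall prove that
\begin{equation}\label{Jt}
J_t\ge0,\qquad H_t\le2J_t+\frac{D_t}t .
\end{equation}
This suffices. Indeed $D_t+\sum_{s\le t}J_s=(1+\Lambda)\sum_{s\le t}e_s$, so each $D_t$, as well as $\sum_tJ_t$, is at most $(1+\Lambda)H(Q|\hQ)$.

\textbf{Step 1}: a coupling. Fix $t$. We enlarge the space successively, each time using fresh randomness. First draw $Z\sim\hQ_{t-1}$, optimally coupled with $X_{t-1}$. Next split $\xi_t=\zeta+G$ according to the conditional law of $\rho_t\otimes\gamma$ given the sum. Conditionally on $\cF_{t-1}$, the density of $(\zeta,G)$ with respect to $\rho_t\otimes\gamma$ is a function of $\zeta+G$. Thus $e_t=e'+e''$, where
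\[
e'=E\big[H(\law(\zeta|\cF_{t-1})|\rho_t)\big],\qquad e''=E\big[H(\law(G|\cF_{t-1},\zeta)|\gamma)\big].
\]
Conditionally on $\cF_{t-1}$, couple $\zeta$ optimally with $\zeta'\sim\rho_t$. Let $\mathcal B=\sigma(\cF_{t-1},Z,\zeta,\zeta')$, and note that $\law(G|\mathcal B)=\law(G|\cF_{t-1},\zeta)$. Conditionally on $\mathcal B$, couple $G$ optimally with $G'\sim\gamma$. Then $Z,\zeta',G'$ are independent. With $\bar G=E[G|\mathcal B]$, the transport inequalities give
\[
E|\zeta-\zeta'|^2\le2\Lambda e',\qquad E|\bar G|^2\le E|G-G'|^2\le2e''.
\]
The variables $\zeta+G$, $\zeta'$ and $G'$ are centered given $(\cF_{t-1},Z)$, so they are orthogonal to $X_{t-1}-Z$. Since $Z+\zeta'+G'\sim\hQ_t$,
\[
D_t\le D_{t-1}+\big(\sqrt{\Lambda e'}+\sqrt{e''}\big)^2\le D_{t-1}+(1+\Lambda)e_t .
\]
This proves $J_t\ge0$. For $t=1$ we have $H_1=e_1\le J_1+D_1$, so from now on let $t\ge2$.

\textbf{Step 2}: an upper bound. Put $Z'=Z+\zeta'$ and
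\[
\mathcal K:=E\big[H\big(\law(X_t|Z')\,\big|\,\cN(Z',\Id)\big)\big].
\]
We have $X_t-Z'=U+G$, where $U=X_{t-1}-Z+\zeta-\zeta'$ is $\mathcal B$-measurable. Conditioning on $\mathcal B$ and using the orthogonality above,
\begin{align*}
\mathcal K&\le e''+E[U\cdot\bar G]+\tfrac12E|U|^2
=e''+D_{t-1}+E[(\zeta-\zeta')\cdot\bar G]+\tfrac12E|\zeta-\zeta'|^2\\
&\le D_{t-1}+\big(\sqrt{\Lambda e'}+\sqrt{e''}\big)^2\le J_t+D_t .
\end{align*}

\textbf{Step 3}: a lower bound. The law of $Z'$ is that of $S+\sqrt{t-1}\,G''$, with $S\sim\rho_1*\dots*\rho_t$ and $G''\sim\gamma$ independent. Realize this decomposition conditionally independently of $X_t$ given $Z'$. Let $P^S$ be the law of $(G'',(X_t-S)/\sqrt t)$ given $S$. Its first marginal is $\gamma$, and $E[H(P^S|\gamma^{(r_t)})]=\mathcal K$. Proposition \ref{tool} and joint convexity give
\[
\mathcal K\ge E\Big[\frac{H\big(\law(X_t|S)\,\big|\,\cN(S,t\,\Id)\big)}{1+r_t}+\frac{r_t}2W_2^2\big(\law(X_t|S),\cN(S,t\,\Id)\big)\Big]\ge\frac{H_t}{1+r_t}+r_tD_t .
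\]
Together with Step 2 this yields $H_t\le(1+r_t)J_t+(1-r_t^2)D_t$, which implies \eqref{Jt}.
\end{proof}

For weights equal to one on $T/2<t\le T$ and zero elsewhere, the constant in \eqref{genineq} is bounded uniformly in $T$. When $\Lambda=0$, neither numerical coefficient in \eqref{genineq} can be lowered for all $T$ and $\lambda$. For the coefficient of $\sum_t\lambda_t/t$, use Example \ref{exshock} with $\lambda_t\equiv1$ and let $T\to\infty$. For the coefficient $2$ we need a different example.

\begin{example}[Oscillating local volatility]
Let $\hQ$ be the Bachelier model with $d=1$ and $T=n+L$. Take $\lambda_t=1$ for $t>n$ and $\lambda_t=0$ otherwise, and fix $k>0$ and $\varepsilon\in(0,1)$. Under $Q$ let $\xi_t$ be conditionally centered Gaussian, with variance $1$ for $t\le n$ and variance $1+\varepsilon\cos(kX_{t-1})$ afterwards.

Let $n\to\infty$. Then $\sum_t\lambda_t/t\to0$, and the Markov chain $kX_{n+i}$ modulo $2\pi$, $0\le i\le L$, starts in the limit from the uniform law. In this limit put $m_i=E[\cos(kX_{n+i})]$. As $\varepsilon\to0$,
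\[
e_{n+i}=\frac{\varepsilon^2}8+o(\varepsilon^2),\qquad m_i=e^{-k^2/2}\Big(m_{i-1}-\frac{\varepsilon k^2}4\Big)+o(\varepsilon),\qquad m_0=0 .
\]
The Donsker--Varadhan formula with the test function $2m_i\cos(kx)$ gives $\liminf_nH_{n+i}\ge m_i^2$. Letting $\varepsilon\to0$ and then $L\to\infty$, we find that the ratio $\sum_t\lambda_tH_t/H(Q|\hQ)$ is asymptotically at least $\frac12k^4(e^{k^2/2}-1)^{-2}$. This tends to $2$ as $k\to0$.
\end{example}

\section{Applications}

\subsection{Subhedging and the indifference price}\label{secpricing}

The next lemma is the classical duality of exponential hedging. We include a proof for our class of strategies and claims.

\begin{lemma}\label{dualpb}
Under Assumption \ref{ass}, $p_b(c)=\inf_{Q\in\Mart}\big(E_Q[c]+\frac1bH(Q|\hQ)\big)$ for every claim $c$.
\end{lemma}

\begin{proof}
Let $\mathcal Q=\{Q:H(Q|\hQ)<\infty\}$. Identify its elements with their densities, and give it the weak topology of $L^1((1+|x|)\hQ)$. Claims have all exponential moments under $\hQ$, so the Gibbs variational formula gives
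\[
p_b(c)=\sup_\Delta\inf_{Q\in\mathcal Q}F(Q,\Delta),\qquad F(Q,\Delta):=E_Q[c+I^\Delta]+\tfrac1bH(Q|\hQ).
\]
The function $F$ is affine in $\Delta$, and convex and lower semicontinuous in $Q$. For Borel sets $C$ and $\lambda>0$,
\[
\lambda E_Q[(1+|x|)1_C]\le H(Q|\hQ)+\log E_{\hQ}\big[e^{\lambda(1+|x|)1_C}\big].
\]
With $C=\Omega$ and large $\lambda$, this shows that $H$ is bounded on the sublevel sets of $F(\cdot,0)$. With small $C$ it shows that these sets are uniformly integrable, hence compact by the Dunford--Pettis theorem. These properties are the hypotheses of the lopsided minimax theorem \cite[Chapter 6, Section 2]{AE}, so the supremum and the infimum can be exchanged. Finally, $\sup_\Delta E_Q[I^\Delta]$ is $0$ on $\Mart$ and $+\infty$ elsewhere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pricing}]
Assume (i). If $\sum_t\varphi_t+I^\Delta\le c$ and $Q\in\Mart$, the entropy inequality gives
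\[
\sum_tS_t^a(\varphi_t)\le\sum_t\Big(\int\varphi_t\,dQ_t+\frac1aH(Q_t|\hQ_t)\Big)\le E_Q[c]+\frac1a\sum_tH(Q_t|\hQ_t).
\]
Thus $\mathfrak P_a\le\mathfrak D_a$. Theorem \ref{main} and Lemma \ref{dualpb} give $\mathfrak D_a\le p_b$. This proves (ii), which contains (iii).

Suppose now that $a<\ell_Tb$. For large $v$, the measure $Q$ of Example \ref{exshock} satisfies $\frac1a\sum_tH(Q_t|\hQ_t)>\frac1bH(Q|\hQ)$. The density $dQ_t/d\hQ_t$ depends only on the first asset. Hence
\[
\frac1aH(Q_t|\hQ_t)=\sup_\varphi\Big(S_t^a(\varphi)-\int\varphi\,dQ_t\Big),
\]
where $\varphi$ ranges over bounded continuous functions of that asset. By dominated convergence we may take $\varphi$ piecewise linear with finitely many kinks, that is, a bounded combination of cash and calls. Choose such functions $\varphi_t$ close enough to optimal, and put $c=\sum_t\varphi_t(X_t)$. Then
\[
\mathfrak P_a(c)\ge\sum_tS_t^a(\varphi_t)>E_Q[c]+\frac1bH(Q|\hQ)\ge p_b(c),
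\]
so (iii) fails.
\end{proof}

\begin{remark}
Under Assumption \ref{ass}, let maturity $t$ have its own risk aversion $a_t$. The first part of the proof, with Theorem \ref{general} in place of Theorem \ref{main}, shows that (ii) holds whenever
\[
(1+\Lambda)\Big(\frac2{\min_ta_t}+\sum_{t=1}^T\frac1{t\,a_t}\Big)\le\frac1b .
\]
\end{remark}

\subsection{A H\"older inequality for hedged portfolios}

\begin{corollary}\label{holder}
In the Bachelier model, for all Borel functions $\varphi_1,\dots,\varphi_T$ of at most linear growth,
\[
\inf_\Delta E_{\hQ}\Big[\exp\Big(\sum_{t=1}^T\varphi_t(X_t)+I^\Delta\Big)\Big]\le\prod_{t=1}^T\big\|e^{\varphi_t}\big\|_{L^{\ell_T}(\hQ_t)},
\]
and the exponent $\ell_T$ cannot be lowered. If $|\varphi_t|\le1$ and $c=\frac1T\sum_t\varphi_t(X_t)$, then
\[
0\le E_{\hQ}[c]-p_b(c)\le\frac{b\,\ell_T}{2T}.
\]
\end{corollary}

\begin{proof}
With exponent $a$ in place of $\ell_T$, the first inequality says that $p_1(-\sum_t\varphi_t)\ge\sum_tS_t^a(-\varphi_t)$. By Theorem \ref{pricing}, with the largest choice of the spaces $\mathcal E_t$, this holds for $a=\ell_T$. The proof of that theorem gives a counterexample for $a<\ell_T$.

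For the second statement take $a=\ell_Tb$. Hoeffding's lemma gives $S_t^a(\varphi_t/T)\ge\frac1T\int\varphi_t\,d\hQ_t-a/(2T^2)$, and we sum over $t$. The bound $p_b(c)\le E_{\hQ}[c]$ is Jensen's inequality.
\end{proof}

The last estimate needs no regularity of the payoffs and does not depend on $d$. It applies, for instance, to the fraction of dates on which the assets lie in an arbitrary Borel set.

\subsection{An entropy power inequality for martingales}

The coupling used in Lemma \ref{onestep} also gives a statement with no reference model. Let $N(X)=e^{2h(X)/d}/(2\pi e)$ be the entropy power, and define $N(X|Y)$ in the same way from the conditional entropy. In this subsection $X_0$ is random.

\begin{theorem}\label{epi}
Let $(X_0,\dots,X_T)$ be an $\R^d$-valued martingale with law in $\cP(\R^{d(T+1)})$. Put $N_t=N(X_t)$ and $n_t=N(X_t|X_0,\dots,X_{t-1})$. Then
\[
\sqrt{N_0}+\sum_{t=1}^T\Big(\sqrt{N_t}-\sqrt{N_t-n_t}\Big)\le\sqrt{N_0+\tfrac1dE|X_T-X_0|^2}.
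\]
Equality holds when $X_0$ and the increments are independent isotropic Gaussian vectors.
\end{theorem}

\begin{proof}
Let $\Gamma$ be the sum on the left, let $Q_t$ be the law of $X_t$, and let $\nu\in\cP(\R^d)$. Couple $Z\sim\nu$ optimally with $X_{t-1}$, conditionally independently of the path given $X_{t-1}$. Then $E[X_t\cdot Z]=\cT(Q_{t-1},\nu)$. By data processing, the mutual information of $X_t$ and $Z$ is at most $\frac d2\log(N_t/n_t)$. Inequality \eqref{powerform} of the Appendix gives
\[
\cT(Q_t,\nu)-\cT(Q_{t-1},\nu)\ge d\sqrt{N(\nu)}\,\big(\sqrt{N_t}-\sqrt{N_t-n_t}\big).
\]
Summing over $t$ and discarding $W_2^2(Q_T,\nu)\ge0$, we get
\[
2d\sqrt{N(\nu)}\,\Gamma\le E|X_T-X_0|^2+W_2^2(Q_0,\nu).
\]
Now take $\nu=\law(X_0+\Gamma G)$, where $G\sim\gamma$ is optimally coupled with $X_0$. Then $W_2^2(Q_0,\nu)\le d\,\Gamma^2$. By (F2) and scaling, $\sqrt{N(\nu)}\ge\sqrt{N_0}+\Gamma$. Hence $2\sqrt{N_0}\,\Gamma+\Gamma^2\le\frac1dE|X_T-X_0|^2$, which is the claim. In the Gaussian case $N_t-n_t=N_{t-1}$, and both sides equal $\sqrt{N_T}$.
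\end{proof}

For $T=1$ and an independent increment with law $\cN(0,v\,\Id)$, the theorem reduces to Shannon's inequality $N_1\ge N_0+v$.

\appendix

\section{Appendix}\label{app}

We prove Proposition \ref{tool} by studying the minimizer of a penalized problem. Rothaus \cite{Rothaus} used extremal functions in a similar way for logarithmic Sobolev inequalities. The passage from a second variation to a bound on the maximal correlation is familiar from Ahlswede and G\'acs \cite{AG}.

Let $P\in\cP(\R^{2d})$ be the law of $(X,Y)$, with marginals $\mu$ and $\nu$. Both marginals belong to $\cP(\R^d)$. Define the nonnegative quantities
\[
\cG(P):=\cT(\mu,\nu)-E[X\cdot Y],\qquad\MI(P):=H(P|\mu\otimes\nu)=h(\mu)+h(\nu)-h(P).
\]
For $0\le\kappa<\frac12$ and $\eta\ge0$ set
\[
\Phi_{\kappa,\eta}(P):=\cG(P)+\MI(P)-\kappa\big(h(\mu)+h(\nu)\big)+\frac\eta2E\big[|X|^2+|Y|^2\big].
\]
We use throughout the parameters
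\[
\theta=1-\kappa,\qquad r=\frac\kappa\theta,\qquad s=\frac r{1-r^2}=\frac{\kappa(1-\kappa)}{1-2\kappa},
\]
so that $\theta=1/(1+r)$. In the next three lemmas $\kappa>0$ and $\eta>0$ are fixed, and $\Phi=\Phi_{\kappa,\eta}$.

\begin{lemma}\label{exist}
The functional $\Phi$ attains its minimum on $\cP(\R^{2d})$, and every minimizer is centered.
\end{lemma}

\begin{proof}
Let $g=\cN(0,\frac\kappa\eta\Id)$. Up to an additive constant,
\[
\Phi(P)=\cG(P)+\MI(P)+\kappa H(\mu|g)+\kappa H(\nu|g).
\]
A minimizing sequence $P_n$ is therefore tight, and we may assume that it converges weakly to some $P$. The last three terms are weakly lower semicontinuous. They are thus finite at $P$, which gives $P\in\cP(\R^{2d})$.

Extend $\cG$ by homogeneity to finite measures with finite second moment. It is nonnegative, and it is superadditive because couplings can be added. For a continuous compactly supported $\chi$ with $0\le\chi\le1$, we get
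\[
\cG(P_n)\ge\cG(\chi P_n)\longrightarrow\cG(\chi P),
\]
since $\cG$ is continuous under weak convergence together with convergence of second moments. Letting $\chi\uparrow1$ shows that $\liminf_n\cG(P_n)\ge\cG(P)$. So $P$ is a minimizer.

The last term in the definition of $\Phi$ is the only one that changes under translations. Hence minimizers are centered.
\end{proof}

Fix a minimizer $P$, and take $\psi$ as in (F1) for its marginals. Let $L_0^2(\mu)$ and $L^2_0(\nu)$ be the spaces of centered square integrable $\R^d$-valued functions. We identify $X$ and $Y$ with the identity maps in these spaces. Define $K:L_0^2(\nu)\to L_0^2(\mu)$ by $Kv=E[v(Y)|X]$. Its adjoint is $K^*u=E[u(X)|Y]$.

\begin{lemma}\label{EL}
We have $\|K\|\le r$. There are $\alpha\in L_0^2(\mu)$ and $\beta\in L_0^2(\nu)$ such that
\begin{align}
\nabla\psi+\eta X&=\kappa\alpha+\theta KY,&K^*\alpha&=Y,&\langle X,\alpha\rangle&=d+E[X\cdot Y],\label{ELa}\\
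\nabla\psi^*+\eta Y&=\kappa\beta+\theta K^*X,&K\beta&=X,&\langle Y,\beta\rangle&=d+E[X\cdot Y].\label{ELb}
\end{align}
\end{lemma}

\begin{proof}
\textbf{Step 1}: the density of $P$. Put
\[
W(x,y)=\psi(x)+\psi^*(y)-x\cdot y+\tfrac\eta2(|x|^2+|y|^2),\qquad R=Z^{-1}e^{-W}\mu(x)^\theta\nu(y)^\theta,
\]
where $Z$ is the normalizing constant. We have
\[
W\ge\tfrac\eta2(|x|^2+|y|^2),\qquad(1+W)e^{-W}\le2e^{-W/2},\qquad u^\theta(1+|\log u|)\le C(1+u).
\]
These bounds show that $Z<\infty$ and that $W$, $\log\mu$ and $\log\nu$ are $R$-integrable. Also $Z>0$, because $e^{-W}\mu^\theta\nu^\theta>0$ $P$-almost surely. In particular $R\in\cP(\R^{2d})$.

Let $P'\in\cP(\R^{2d})$ have marginals $\mu',\nu'$ and integrate $W$, $\log\mu$ and $\log\nu$. Since $\cT(\mu',\nu')\le\int\psi\,d\mu'+\int\psi^*d\nu'$,
\begin{equation}\label{compare}
\begin{split}
\Phi(P')&\le\int W\,dP'-h(P')+\theta\big(h(\mu')+h(\nu')\big)\\
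&=H(P'|R)-\log Z-\theta H(\mu'|\mu)-\theta H(\nu'|\nu),
\end{split}
\end{equation}
with equality for $P'=P$. Taking $P'=R$ gives $H(P|R)-\log Z=\Phi(P)\le\Phi(R)\le-\log Z$. Hence $P=R$ and $\Phi(P)=-\log Z$.

Integrating in $y$ yields $\mu(x)\le Ce^{-\eta|x|^2/2}\mu(x)^\theta$. Thus $\mu$ has Gaussian tails, and so does $\nu$.

\textbf{Step 2}: the second variation. Let $u,v$ be bounded centered real functions of unit norm in $L^2(\mu)$ and $L^2(\nu)$, with $\varrho:=E[u(X)v(Y)]\ge0$. Put $f=u(X)+v(Y)$ and $P'=(1+\varepsilon f)P$. By \eqref{compare} and minimality,
\[
H(P'|P)\ge\theta H(\mu'|\mu)+\theta H(\nu'|\nu).
\]
The terms of order $\varepsilon^2$ give
\[
2(1+\varrho)=E[f^2]\ge\theta\big(\|E[f|X]\|^2+\|E[f|Y]\|^2\big)\ge2\theta(1+\varrho)^2 .
\]
The last inequality follows by testing the conditional expectations against $u$ and $v$. So $\varrho\le r$, and by density $\|K\|\le r$.

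\textbf{Step 3}: $\mu$ and $\nu$ are positive almost everywhere. Suppose that $\mu$ vanishes on a bounded set $D$ of positive Lebesgue measure. Let $\mu^D$ be uniform on $D$. Put $P_\varepsilon=(1-\varepsilon)P+\varepsilon\,\mu^D\otimes\nu$, which has marginals $\mu_\varepsilon=(1-\varepsilon)\mu+\varepsilon\mu^D$ and $\nu$. Then
\[
\MI(P_\varepsilon)=(1-\varepsilon)\MI(P),\qquad h(\mu_\varepsilon)=h(\mu)+\varepsilon\log(1/\varepsilon)+O(\varepsilon),
\]
and all second moments change by $O(\varepsilon)$.

Take an optimal coupling $(X',Y')$ of $\mu_\varepsilon$ and $\nu$. On the event $\{X'\in D\}$, which has probability $\varepsilon$, replace $X'$ by an independent sample from $\mu$. This produces a coupling of $\mu$ and $\nu$. Since $\nu$ has Gaussian tails,
\[
\cT(\mu_\varepsilon,\nu)-\cT(\mu,\nu)\le C\,E\big[|Y'|1_{\{X'\in D\}}\big]=O\big(\varepsilon\sqrt{\log(1/\varepsilon)}\big).
\]
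The gain $\kappa\varepsilon\log(1/\varepsilon)$ dominates, so $\Phi(P_\varepsilon)<\Phi(P)$ for small $\varepsilon$. This is a contradiction. The argument for $\nu$ is the same. The convex functions $\psi$ and $\psi^*$ are therefore finite almost everywhere, hence everywhere.

\textbf{Step 4}: the identities. By Step 1, $P(x,y)=e^{x\cdot y}F_1(x)F_2(y)$, where $F_1=Z^{-1/2}e^{-\psi-\eta|x|^2/2}\mu^\theta$ and $F_2$ is defined symmetrically. Let $\lambda(x)=\log\int e^{x\cdot y}F_2(y)\,dy$, so that $\mu=F_1e^\lambda$ almost everywhere. The convex function $\lambda$ is finite almost everywhere. It is thus finite and smooth on $\R^d$, and $\nabla\lambda=KY$. Eliminating $\mu$ gives
\[
\kappa\log F_1=\text{const}-\psi-\tfrac\eta2|x|^2+\theta\lambda .
\]
So $\log F_1$ has a locally Lipschitz version, and $\alpha:=-\nabla\log F_1$ satisfies the first identity in \eqref{ELa}. That identity shows that $\alpha\in L^2(\mu)$.

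Now $\nabla_xP=(y-\alpha(x))P$, and $(1+|x|)(P+|\nabla_xP|)$ is integrable by the Cauchy--Schwarz inequality. For almost every $y$ we may therefore integrate by parts:
\[
\int\nabla_xP\,dx=0,\qquad\int x\cdot\nabla_xP\,dx=-d\int P\,dx .
\]
The first relation says that $E[\alpha(X)|Y]=Y$. In particular $\alpha$ is centered. The second gives the last identity in \eqref{ELa}. The proof of \eqref{ELb} is symmetric.
\end{proof}

\begin{lemma}\label{covbound}
If $\varepsilon:=2\eta r/(1-r)^2<1$, then $\cT(\mu,\nu)\le sd/(1-\varepsilon)$.
\end{lemma}

\begin{proof}
Write $\cT=\cT(\mu,\nu)\ge0$ and $k=E[X\cdot Y]$. Pair the first identities in \eqref{ELa} and \eqref{ELb} with $X$ and $Y$ respectively. This gives
\[
M:=\kappa d+k=\cT+\eta\|X\|^2=\cT+\eta\|Y\|^2 .
\]

Let $\Sigma=KK^*$, so that $0\le\Sigma\le r^2$. By \eqref{ELa}, $KY=\Sigma\alpha$ and $\nabla\psi+\eta X=\theta(r+\Sigma)\alpha$. Since $\nabla\psi$ maps $\mu$ to $\nu$, we have $\|\nabla\psi\|^2=\|Y\|^2=\langle\alpha,\Sigma\alpha\rangle$. Take squared norms and use the identity
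\[
\theta^2(r+\Sigma)^2-\Sigma=\theta^2(1-\Sigma)(r^2-\Sigma).
\]
We obtain
\[
2\eta M\ge2\eta\cT+\eta^2\|X\|^2=\theta^2\langle\alpha,(1-\Sigma)(r^2-\Sigma)\alpha\rangle\ge\frac{1-r}{1+r}\langle\alpha,(r^2-\Sigma)\alpha\rangle .
\]
The same bound holds for $\beta$ and $\Sigma'=K^*K$. Since $X=K\beta$,
\[
\langle X,(r^2-\Sigma)X\rangle=\langle\beta,\Sigma'(r^2-\Sigma')\beta\rangle\le r^2\langle\beta,(r^2-\Sigma')\beta\rangle .
\]
The Cauchy--Schwarz inequality for the nonnegative form $r^2-\Sigma$ now gives
\[
\big|\langle X,(r^2-\Sigma)\alpha\rangle\big|\le2\eta Mr\,\frac{1+r}{1-r}=\varepsilon(1-r^2)M .
\]
On the other hand, by \eqref{ELa},
\[
\langle X,(r^2-\Sigma)\alpha\rangle=r^2(d+k)-k=rd-(1-r^2)M .
\]
Therefore $(1-\varepsilon)M\le sd$, and the lemma follows because $\cT\le M$.
\end{proof}

\subsection{Proof of Proposition \ref{tool}}

Put $\phi(\kappa)=-\kappa\log(2\pi s)-\frac12\log(1-r^2)$. A direct computation gives $\phi(0+)=0$ and $\phi'(\kappa)=-\log(2\pi es)$. We first show that
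\begin{equation}\label{Phiform}
\Phi_{\kappa,0}(P)\ge d\,\phi(\kappa)\qquad\text{for all }P\in\cP(\R^{2d})\text{ and }0<\kappa<\tfrac12 .
\end{equation}

Fix $\kappa_0\in(0,\frac12)$, with corresponding value $r_0$. Take $\eta>0$ so small that $\varepsilon_0:=2\eta r_0/(1-r_0)^2<1$. The function $m(\kappa):=\inf_P\Phi_{\kappa,\eta}(P)$ is finite on $[0,\frac12)$, and it is concave as an infimum of affine functions. Hence it is locally Lipschitz in the interior, and $m(0+)\ge m(0)\ge0$.

Let $\kappa\in(0,\kappa_0)$ be a point where $m$ is differentiable. Then $m'(\kappa)=-h(\mu)-h(\nu)$ for the marginals of a minimizer. These are centered by Lemma \ref{exist}, so \eqref{santalo} and Lemma \ref{covbound} give
\[
m'(\kappa)\ge-d\log\frac{2\pi es}{1-\varepsilon_0}=d\,\phi'(\kappa)+d\log(1-\varepsilon_0).
\]
Integrating, we find for every $P\in\cP(\R^{2d})$ that
\[
\Phi_{\kappa_0,\eta}(P)\ge m(\kappa_0)\ge d\,\phi(\kappa_0)+\kappa_0d\log(1-\varepsilon_0).
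\]
Letting $\eta\downarrow0$ proves \eqref{Phiform}.

Now write out the Gaussian densities in \eqref{toolineq}, with $\kappa=r/(1+r)$. The terms in $E|X|^2$ and $E|Y|^2$ cancel, and the left side minus the right side equals
\[
s\,\cG(P)-h(P)+\theta\big(h(\mu)+h(\nu)\big)+\kappa d\log(2\pi)+\frac d2\log(1-r^2).
\]
This is $\Phi_{\kappa,0}(\law(sX,Y))-d\,\phi(\kappa)$, which is nonnegative by \eqref{Phiform}. \qed

\begin{remark}
Apply \eqref{Phiform} after dilating $X$ so that $\sqrt{N(X)N(Y)}=s$. For the original law $P$ this gives
\[
\frac{s\,\cG(P)}{\sqrt{N(\mu)N(\nu)}}+\MI(P)\ge\kappa d-\frac d2\log(1-r^2).
\]
Let $r$ decrease to $\sqrt{1-e^{-2\MI(P)/d}}$ and use $\kappa/s=1-r$. We obtain the form used in Theorem \ref{epi}:
\begin{equation}\label{powerform}
\cT(\mu,\nu)-E[X\cdot Y]\ge d\sqrt{N(\mu)N(\nu)}\,\Big(1-\sqrt{1-e^{-2\MI(P)/d}}\Big).
\end{equation}
\end{remark}

\end{document}
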